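# Random Interleaving, Belief Propagation, and Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) can be defined for any decomposition of a log-probability into a sum of functions. Information geometry describes its equilibria by an *e*–condition and an *m*–condition, neither of which mentions a graph. Its accuracy, however, is usually explained by the absence of short loops. We show that a different property is enough, namely that the functions read the $n$ variables in independent random orders. Each function may be dense and full of short loops, provided that it is moderately smooth and satisfies an entropy inequality by itself. No high-temperature or Bayesian assumption is made on their sum. We prove that the true distribution splits into a few pure states, and that the marginals of almost every state asymptotically satisfy the *e*– and *m*–conditions. We also prove that the Bethe free energy at this single point gives the true free energy up to $o(n)$. Consequently, the Bethe approximation of the free energy is asymptotically exact whenever it is convex.

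## 1 Introduction

Computing the marginals of many interacting random variables is a basic task in AI, statistical physics, and coding. Belief propagation (BP) solves it when the interactions form a tree (Pearl (1988)). On other graphs BP is an approximation, whose equilibria are the critical points of the Bethe free energy (Yedidia et al. (2005)).

Ikeda et al. (2004), continuing the geometrical study of turbo decoding (Richardson (2000)), gave a description of BP in which the graph plays no role. The log-probability is a sum of $L$ functions, each function defines an exponential family, and an equilibrium is a collection of points satisfying an *e*–condition and an *m*–condition. For a tree, the true marginals satisfy both conditions and the Bethe free energy is exact. In general there is a discrepancy. Since the formulation allows each function to depend on all the variables in an arbitrary way, it raises a question: what replaces the tree as a reason for the discrepancy to vanish?

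Answers are known for several special ensembles. For sparse random graphs, the cavity method postulates a decomposition into states, each described by a BP equilibrium and weighted by its Bethe free energy (Mézard & Parisi (2001)). Coja-Oghlan & Perkins (2019a, 2019b) proved the decomposition, and theirs is the work closest to ours. Under a convexity hypothesis they also expressed the free energy by a cavity formula, which involves all the states together. The Bethe value itself has been verified in particular situations, notably ferromagnetic and Bayesian ones (Dembo et al. (2013); Coja-Oghlan et al. (2020); see also Dominguez & Mourrat (2024)). These results use sparsity.

For dense models, the corresponding Thouless–Anderson–Palmer (TAP) equations and free energy are known for Gaussian couplings (Chatterjee (2010); Chen & Panchenko (2018); Auffinger & Jagannath (2019)). The equations are also known for orthogonally invariant couplings at high temperature (Fan et al. (2022)). These results use the distribution of the couplings. In random matrix theory, on the other hand, independent random permutations alone make deterministic matrices asymptotically free over the diagonal (Au et al. (2021)).

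We prove a nonlinear counterpart of the last fact. The $L$ functions are deterministic, and the only randomness is the order in which each reads the variables, as with the interleaver of a turbo code. Under conditions on each function separately, both properties of trees hold asymptotically in almost every pure state. The theorem covers diluted spin glasses and the Sherrington–Kirkpatrick (SK) model at every temperature. It also covers interleaved lattices and dense deterministic couplings, which are neither locally tree-like nor rotationally invariant. To our knowledge, the statement about the free energy is new in this generality even for sparse graphs.

The proof exchanges two connections of an interleaver at sites where several samples all agree. This leaves every function's input unchanged, whatever the function is. We combine the exchange with four existing ideas: pinning (Montanari (2008); Raghavendra & Tan (2012)), the use of many samples from one state (Chen et al. (2023)), entropy counting on random graphs (Backhausz & Szegedy (2018)), and the entropy inequality for random transpositions (Gao & Quastel (2003)).

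Section 2 states the problem and the main theorem. Section 3 constructs the states and the exchange. We prove the equilibrium conditions in section 4 and the free energy formula in section 5. Section 6 gives consequences for the algorithms and two counterexamples, and section 7 concludes.

## 2 Problem and Geometrical Framework

### 2.1 Basic Problem

Let $x\in\{-1,+1\}^n$. A permutation $\pi$ acts by $(\pi x)_{\pi(i)}=x_i$. Let $h\in\mathbb R^n$, and let $f_1,\dots,f_L$ be real functions on $\{-1,+1\}^n$, called *constituents*. We study

$$q(x)=\exp\Big[h\cdot x+\sum_{r=1}^L c_r(x)-\psi_q\Big],\qquad c_r(x)=f_r(\pi_rx),\tag{2.1}$$

where the *interleavers* $\pi_1,\dots,\pi_L$ are independent uniform permutations. The number $L$ is fixed, while $h$ and $f_r$ depend on $n$, and $n\to\infty$.

We write $E_\mu$ for the expectation under a distribution $\mu$ on the cube, and $\mathbb E$ for the expectation over all randomness. The KL–divergence is $D[\cdot\,;\cdot]$, the Shannon entropy is $H$, and $\|\cdot\|$ is the Euclidean norm.

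### 2.2 Equilibrium of BP

We recall the formulation of Ikeda et al. (2004). Define

$$p_0(x;\theta)=\exp[h\cdot x+\theta\cdot x-\psi_0(\theta)],\qquad p_r(x;\zeta_r)=\exp[h\cdot x+c_r(x)+\zeta_r\cdot x-\psi_r(\zeta_r)].$$

Their means are $\eta_0(\theta)$ and $\eta_r(\zeta_r)$, and their Fisher information matrices are $I_0$ and $I_r$. An equilibrium of BP is a solution of

$$\text{\emph{e}–condition: }\ (L-1)\theta=\sum_{r=1}^L\zeta_r,\qquad\text{\emph{m}–condition: }\ \eta_r(\zeta_r)=\eta_0(\theta),\quad r=1,\dots,L.$$

The *e*–condition holds whenever $\theta=\sum_{r=1}^L\xi_r$ and $\zeta_r=\theta-\xi_r$ for some *messages* $\xi_r\in\mathbb R^n$. Under this condition, the free energy function of Ikeda et al. becomes

$$\mathcal F(\theta,\{\zeta_r\})=(L-1)\psi_0(\theta)-\sum_{r=1}^L\psi_r(\zeta_r),$$

which is the Bethe free energy at an equilibrium. Moreover, for every $x$,

$$\ln q(x)=\sum_{r=0}^L\ln p_r(x)-L\ln p_0(x)-\Delta,\qquad \Delta=\psi_q+\mathcal F(\theta,\{\zeta_r\}).\tag{2.2}$$

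On a tree, the equilibrium satisfies $\eta_0(\theta)=E_q[x]$ and $\Delta=0$. These are the two relations we wish to recover.

### 2.3 Class of Constituents

Let $\partial_if(y)$ be half the difference between the values of $f$ at $y_i=+1$ and at $y_i=-1$. It depends only on the other coordinates $y_{-i}$. Put $P_r^\lambda(y)\propto\exp[f_r(y)+\lambda\cdot y]$. We assume that there are a constant $K\ge1$ and a sequence $\alpha_n\to0$ such that the following hold for every $r$.

**(A1)** $\|h\|^2\le K^2n$, and $\sum_i[\partial_if_r(y)]^2\le K^2n$ for all $y$.

**(A2)** $n^{-2}\sum_{i,j}\min\{1,|\partial_i\partial_jf_r(y)|\}\le\alpha_n$ for all $y$.

**(A3)** For every $\lambda\in\mathbb R^n$ and every distribution $\mu$,

$$D[\mu;P_r^\lambda]\le K\sum_iE_\mu D\big[\mu(\cdot\,|y_{-i});P_r^\lambda(\cdot\,|y_{-i})\big].$$

The first two conditions say that a typical local field is of order one and that a typical pair interacts weakly. The third is the approximate tensorization of entropy (Caputo et al. (2015)). It excludes a phase transition within one constituent, and it is not required of $q$. The following examples are verified in the Appendix.

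**Blocks.** $f_r$ is a sum of uniformly bounded functions of disjoint blocks of size $o(n)$. The interactions may be of any fixed strength.

**Boltzmann machines.** $f_r(y)=\frac12y^TJ_ry$, where $J_r$ is any symmetric matrix whose spectrum lies in an interval of fixed length $w_r<1$. Here (A3) holds with constant $1/(1-w_r)$.

Blocks of size two give spin models on a union of $L$ random perfect matchings. The matrix $J_r$ may be a multiple of a lattice adjacency matrix or of a symmetric Hadamard matrix, and the two kinds of constituent may be mixed.

Random constituents independent of the interleavers are treated by conditioning. For example, the SK coupling matrix at inverse temperature $\beta$ is a sum of $L$ independent, permutation-invariant Gaussian matrices whose spectral widths tend to $4\beta/\sqrt L$. With $L>16\beta^2$, our conditions hold with probability tending to one.

We note some consequences of (A3). Expanding it to second order around $\mu=P_r^\lambda$ gives

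$$\mathrm{Var}_{P_r^\lambda}(u\cdot y)\le K\sum_iu_i^2\,\mathrm{Var}_{P_r^\lambda}(y_i).\tag{2.3}$$

Since this holds for every $\lambda$, the centered log-moment generating function of $u\cdot y$ is at most $K\|u\|^2/2$. The variational formula for $D$ then gives the first inequality below, and the second is immediate from the definition:

$$\|E_\mu[y]-E_{P_r^\lambda}[y]\|^2\le2K\,D[\mu;P_r^\lambda],\qquad|\ln P_r^\lambda(y)-\ln P_r^{\lambda'}(y)|\le2\|\lambda-\lambda'\|_1.\tag{2.4}$$

### 2.4 Main Theorem

**Theorem 1.** *Assume (A1)–(A3), and let $N_n\to\infty$ arbitrarily slowly. There is a random partition of $\{-1,+1\}^n$ into at most $N_n$ cells, with messages $\xi_1,\dots,\xi_L$ of norm $O(\sqrt n)$ for each cell, which has the following properties. Draw a cell $C$ with probability $q(C)$, and put $\rho=q(\cdot\,|C)$. Define $\theta$ and $\zeta_r$ from the messages of $C$, so that the e–condition holds exactly. Then*

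1) *purity:* $\ n^{-2}\,\mathbb E\sum_{i,j}\mathrm{Cov}_\rho(x_i,x_j)^2\to0$;

2) *marginals:* $\ n^{-1}\,\mathbb E\|E_\rho[x]-\eta_0(\theta)\|^2\to0$;

3) *m–condition:* $\ n^{-1}\,\mathbb E\|\eta_r(\zeta_r)-\eta_0(\theta)\|^2\to0$ *for* $r=1,\dots,L$;

4) *free energy:* $\ n^{-1}\,\mathbb E\,|\psi_q+\mathcal F(\theta,\{\zeta_r\})|\to0$.

The partition is needed because $q$ may have several phases. Section 6 removes it when $q$ has no long-range correlation.

## 3 Pure States and Switching

### 3.1 Symmetric Notation

We regard the linear term as one more constituent, $f_0(y)=h\cdot y$. It satisfies (A1) and (A2), and it satisfies (A3) because entropy tensorizes for product distributions. After relabeling the variables at random, we may suppose that $\pi=(\pi_0,\dots,\pi_L)$ consists of $L+1$ independent uniform permutations, with $c_0(x)=f_0(\pi_0x)$. We keep the letter $h$ for the relabeled field.

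In sections 3–5, $r$ ranges over $0,\dots,L$. Put

$$\xi_0=h,\qquad\lambda_r=\sum_{r'\ne r}\xi_{r'},\qquad t_{r,i}(x)=\tanh\partial_ic_r(x).$$

Then $p_r(x)=P_r^{\pi_r\lambda_r}(\pi_rx)$ for every $r$. Note that $t_{r,i}(x)$ is determined by $\pi_r(i)$ and $\pi_rx$. We write $x^{(i)}$ for $x$ with its $i$-th sign reversed, and $K_1$ for constants depending only on $K$ and $L$.

### 3.2 Construction of the States

Choose integers $\tau_n\to\infty$ with $2^{(L+2)\tau_n}\le N_n$, $\tau_n\alpha_n\to0$, and $\tau_n\ln n=o(n)$. A *pin* consists of a uniform site $u$ and independent uniform thresholds $\vartheta_0,\dots,\vartheta_L\in[-1,1]$. Its *answers* at $x$ are the $L+2$ signs

$$x_u,\qquad\operatorname{sgn}\big(t_{r,u}(x)-\vartheta_r\big),\quad r=0,\dots,L.$$

Take $\tau$ independent pins, with $\tau$ uniform on $\{0,\dots,\tau_n-1\}$. Two points belong to the same cell when all their answers agree.

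Fix $m\ge2$. After drawing $C$, draw independent samples $X=(x^1,\dots,x^m)$ from $\rho$. Draw also two uniform sites $j,k$, independently of each other and of everything else. We denote the joint distribution by $\mathbb P$. Given the pins,

$$\mathbb P(\pi,X)=(n!)^{-(L+1)}\,q(C)\prod_{\ell=1}^m\rho(x^\ell),\tag{3.1}$$

where $C$ is the cell of $x^1$.

The *column* of site $i$ is $(x_i^1,\dots,x_i^m)$. The *views* of $x$ are $v(x)=(\pi_0x,\dots,\pi_Lx)$, and we put

$$V=(v(x^1),\dots,v(x^m)),\qquad V^-=(v(x^2),\dots,v(x^m)).$$

The symbol $o_P(1)$ means convergence to zero in probability as $n\to\infty$ with $m$ fixed. The symbol $\epsilon_m$ denotes a nonnegative quantity with $\lim_{m\to\infty}\limsup_{n\to\infty}\epsilon_m=0$.

**Lemma 1.** *Let $F_i$ be the product of a fixed subset of $x_i,t_{0,i},\dots,t_{L,i}$. Then*

$$\mathbb E\,\mathrm{Cov}_\rho(F_j,F_k)^2\le\tau_n^{-1},\qquad\mathbb E\sup_{|g|\le1}\frac1n\sum_i\mathrm{Cov}_\rho(g,F_i)^2\le\tau_n^{-1/2}.$$

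*Moreover, $\mathbb E\,\rho\{x:x^{(j)}\notin C\}\to0$.*

*Proof.* Let $U_\tau$ be the mean of $\mathrm{Var}_\rho(F_j)$ when exactly $\tau$ pins are used. Add a pin at a site $u$, and let $\sigma$ be the product of its answers corresponding to the factors of $F$. We have $|\sigma|=1$, and the average of $\sigma$ over the new thresholds is $F_u$. The law of total variance and the Cauchy–Schwarz and Jensen inequalities give

$$U_\tau-U_{\tau+1}\ge\mathbb E\,\mathrm{Cov}_\rho(F_j,\sigma)^2\ge\mathbb E\,\mathrm{Cov}_\rho(F_j,F_u)^2,$$

where $\rho$ is the state with $\tau$ pins. Averaging over $\tau$ proves the first bound.

Let $\Sigma$ be the covariance matrix of $(F_i)$, and put $z_i=\mathrm{Cov}_\rho(g,F_i)$. Then $\|z\|^2=\mathrm{Cov}_\rho(g,z\cdot F)\le(z^T\Sigma z)^{1/2}$. Thus $\|z\|^2$ is at most the Frobenius norm of $\Sigma$, which proves the second bound.

Finally, averaged over $C$, a sample from $\rho$ has distribution $q$ independently of the pins. Reversing $x_j$ changes the $r$-th threshold answer at $u$ with probability at most $\min\{1,|\partial_u\partial_jc_r(x)|\}$. It therefore changes the cell with probability at most $\tau_n[1/n+(L+1)\alpha_n]$. □

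Taking $F_i=x_i$ proves part 1 of Theorem 1.

### 3.3 Switching

Let $A=\{x:x_j=x_k\}$. Let $\mathcal A$ be the event that $j$ and $k$ are unpinned and have the same column. On $\mathcal A$, the *$r$-switch* replaces $\pi_r$ by $\pi_r\circ(j\,k)$, and keeps the other permutations, the pins, $X$, $j$, and $k$. A prime marks a quantity evaluated after the switch. The distribution $q'$ depends only on $(\pi,j,k)$, so it is also defined outside $\mathcal A$.

The switch preserves the views of every $x\in A$, and hence its weight and its answers. In particular, it preserves $V$, $q(\cdot\,|A)$, and $\rho(\cdot\,|A)$.

**Lemma 2.** *On $\mathcal A$, given the pins,*

$$\frac{\mathbb P(\pi,X)}{\mathbb P(\pi',X)}=\frac{q(A)\,\rho(A)^{m-1}}{q'(A)\,\rho'(A)^{m-1}}.\tag{3.2}$$

*Furthermore:*

a) *The $L^3$ norms of $\ln q'(A)$, $1_{\mathcal A}\ln\rho(A)$, and $1_{\mathcal A}\ln\rho'(A)$ are at most $K_1$.*

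b) *If $Z=o_P(1)$, then $1_{\mathcal A}Z'=o_P(1)$.*

c) *If $Z$ does not depend on $k$ and $1_{\mathcal A}Z=o_P(1)$, then $Z=o_P(1)$.*

*Proof.* Define a measure $\mathbb Q$ of mass at most one as follows. Draw $\pi$, the pins, $j$, and $k$ as before, discarding the outcome if $j$ or $k$ is pinned. Draw $C$ with probability $q(C|A)$, and draw the samples from $q(\cdot\,|C\cap A)$. The switch preserves $\mathbb Q$. On $\mathcal A$,

$$d\mathbb P/d\mathbb Q=q(A)\rho(A)^{m-1}\le1,$$

which gives equation 3.2.

Put $b_i=\sum_rE_q|\partial_ic_r|$. Conditioning on $x_{-j}$ or on $x_{-k}$ and using Jensen's inequality, we get

$$-\ln q(A)\le\ln2+2\min(b_j,b_k).$$

By (A1), $n^{-1}\sum_ib_i^2\le K_1$ for every $\pi$. Since $j$ and $k$ are independent, $\min(b_j,b_k)$ exceeds $t$ with probability at most $K_1t^{-4}$. Thus $\ln q(A)$ is bounded in $L^3$ under both measures. Also,

$$\mathbb Q\{\rho(A)<e^{-t}q(A)\}\le e^{-t},$$

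because $q(C|A)=q(C)\rho(A)/q(A)$. Hence $\ln\rho(A)$ is bounded in $L^3(\mathbb Q)$. Part a follows, since $\mathbb P\le\mathbb Q$ on $\mathcal A$, $\mathbb Q$ is invariant, and $(\pi',j,k)$ has the distribution of $(\pi,j,k)$.

For $\varepsilon,\delta>0$, the same facts give

$$\mathbb P(\mathcal A,|Z'|>\varepsilon)\le\mathbb Q(|Z|>\varepsilon)\le\mathbb Q\{q(A)\rho(A)^{m-1}<\delta\}+\delta^{-1}\mathbb P(|Z|>\varepsilon).$$

Letting $n\to\infty$ and then $\delta\to0$ proves part b.

There are only $2^m$ columns. The conditional probability of $\mathcal A$ given everything except $k$ is therefore below $\delta$ with probability at most $2^m\delta+\tau_n/n$. Hence

$$\mathbb P(|Z|>\varepsilon)\le2^m\delta+\tau_n/n+\delta^{-1}\mathbb P(\mathcal A,|Z|>\varepsilon),$$

which proves part c. □

## 4 Equilibrium Conditions

### 4.1 Independence at a Site

For $s=\pm1$, write $\langle g\rangle_s=E_\rho[1\{x_j=s\}g(x)]$, and abbreviate $t_{r,j}$ to $t_r$. Put

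$$W(x)=\prod_r(1-x_jt_r).$$

Since $1-s\tanh\phi=e^{-s\phi}/\cosh\phi$, the product $q(x)W(x)$ is unchanged when $x_j$ is reversed.

Call a uniformly bounded, possibly random function $g$ *insensitive* if $E_\rho|g(x)-g(x^{(j)})|=o_P(1)$. Pairing $x$ with $x^{(j)}$ and using the last assertion of Lemma 1, we obtain

$$\langle Wg\rangle_+-\langle Wg\rangle_-=o_P(1)\quad\text{for insensitive }g.\tag{4.1}$$

Jensen's inequality gives $\langle W\rangle_++\langle W\rangle_-\ge\exp[-2\sum_rE_\rho|\partial_jc_r|]$. By (A1) and equation 4.1, both terms are bounded away from zero in probability. The same is then true of $\langle1\rangle_s$ and $\langle1-st_r\rangle_s$, so we may divide by these quantities.

An *$r$-test* is a function of the form

$$g(x)=G\big(\pi_r(j),v(x),V^-\big),$$

where $G$ is deterministic and bounded uniformly in $n$. It sees all the views, but knows the position of site $j$ only in the $r$-th one.

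**Lemma 3.** *Let $g$ be an $r$-test, and let $B=\prod_{r'\in R}(1-st_{r'})$ with $r\notin R$. Then*

$$Z:=\langle gB\rangle_s\langle1\rangle_s-\langle g\rangle_s\langle B\rangle_s=o_P(1).$$

*Proof.* Write $[\,\cdot\,]=E_\rho[1\{x_j=x_k=s\}\,\cdot\,]$. Let $\tilde g$ be the test with $\pi_r(k)$ in place of $\pi_r(j)$. The function $1\{x_k=s\}\tilde g$ does not depend on $j$, so Lemma 1 gives

$$[\tilde gB]=E_\rho[1\{x_k=s\}\tilde g]\,\langle B\rangle_s+o_P(1).$$

This remains true if $\tilde g$ or $B$ is replaced by $1$. Together with Lemma 2a, it yields

$$1_{\mathcal A}\,\rho(A)^{-2}\big([\tilde gB][1]-[\tilde g][B]\big)=o_P(1).$$

The left side depends on $\rho$ only through $\rho(\cdot\,|A)$. The $r$-switch preserves this distribution and $B$, and turns $\tilde g$ into $g$ on $A$. By Lemma 2b,

$$1_{\mathcal A}\big([gB][1]-[g][B]\big)=o_P(1).$$

By Lemma 1, now applied to site $k$, the expression in parentheses is $\rho(x_k=s)^2Z+o_P(1)$. Since $\rho(x_k=s)$ is bounded away from zero in probability, $1_{\mathcal A}Z=o_P(1)$. Lemma 2c completes the proof. □

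The lemma says that, given $x_j$, the information reaching site $j$ through different constituents is asymptotically independent. On a tree, this independence follows from separation.

### 4.2 Messages and the *e*–condition

Define, for each site $j$,

$$a_r^s=\frac{\langle1-st_r\rangle_s}{\langle1\rangle_s},\qquad\xi_{r,j}=\frac12\ln\frac{a_r^-}{a_r^+}.\tag{4.2}$$

These depend on $\pi$ and $C$, but not on the samples or on $m$. For $r=0$, the formula gives $\xi_{0,j}=h_j$.

**Proposition 1.** *After changing the messages on a vanishing expected fraction of sites, we have $\|\xi_r\|^2\le K_1n$ and*

$$\frac12\ln\frac{\langle1\rangle_+}{\langle1\rangle_-}=\sum_r\xi_{r,j}+o_P(1).\tag{4.3}$$

*For every insensitive $r$-test $g$,*

$$E_\rho\big[x_je^{-x_j\lambda_{r,j}}(1-x_jt_r)\,g\big]=o_P(1).\tag{4.4}$$

*Proof.* The function $1-st_r$ is an $r$-test. Repeated use of Lemma 3 gives, for any $r$-test $g$,

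$$\langle Wg\rangle_s=\langle(1-st_r)g\rangle_s\prod_{r'\ne r}a_{r'}^s+o_P(1).$$

Substitute this in equation 4.1. Taking $g=1$ gives equation 4.3. Dividing by $\prod_{r'\ne r}(a_{r'}^+a_{r'}^-)^{1/2}$ gives equation 4.4.

It remains to bound the messages. Let $s$ be the more probable value of $x_j$. Jensen's inequality gives $a_r^s\ge\exp[-4E_\rho|\partial_jc_r|]$, while $a_r^{-s}\le2$. Hence $s\xi_{r,j}\le1+2E_\rho|\partial_jc_r|$. By equation 4.3, $s\sum_r\xi_{r,j}\ge-1$ with probability tending to one. In that case

$$|\xi_{r,j}|\le\sum_{r'}\big(1+2E_\rho|\partial_jc_{r'}|\big)\quad\text{for every }r.$$

At sites where this fails, or where equation 4.2 is undefined, set $\xi_{0,j}=h_j$ and set the other messages to zero. The norm bound follows from (A1), and statements in probability are unaffected. □

Since $\eta_0(\theta)_j=\tanh\sum_r\xi_{r,j}$, equation 4.3 proves part 2 of Theorem 1.

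### 4.3 The *m*–condition

We cannot apply (A3) directly to $\rho$, whose divergence from $p_r$ is usually of order $n$. We apply it to the distribution of a sample as seen by an observer who does not know the interleavers.

**Proposition 2.** *For every $r$, we have $\mathbb E\|E_{p_r}[x]-E_\rho[x]\|^2=o(n)$. Moreover,*

$$H(V)\ge-m\sum_r\mathbb E\ln p_r(x^1)-\epsilon_m\,mn.\tag{4.5}$$

*Proof.* Fix $r$, and put $y=\pi_rx^1$ and $i=\pi_r(j)$.

*Step 1: the other samples determine the field.* Equations 4.2 and 4.3 give

$$\lambda_{r,j}=\frac12\ln\frac{\langle1-t_r\rangle_+}{\langle1+t_r\rangle_-}+o_P(1).$$

The numerator and denominator are means of bounded functions of $(i,\pi_rx)$, and both are bounded away from zero in probability. Replace them by averages over $x^2,\dots,x^m$, and truncate the result at a large constant. Since $\lambda_{r,j}$ is bounded in $L^2$, we obtain a function of $(i,V^-)$ whose mean absolute error is $\epsilon_m$. The conditional mean has at most twice this error. Thus $\hat\lambda=\mathbb E[\pi_r\lambda_r\,|\,V^-]$ satisfies

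$$\mathbb E\|\hat\lambda-\pi_r\lambda_r\|_1\le\epsilon_mn,\qquad\|\hat\lambda\|^2\le K_1n.\tag{4.6}$$

*Step 2: choice of the test.* Fix $0<\delta<1/2$. Reverse each coordinate of the views $\pi_{r'}x^1$, $r'\ne r$, independently with probability $\delta$. Let $\mathcal D$ consist of these noisy views and $V^-$. Let $\mu$ be the conditional distribution of $y$ given $\mathcal D$, and put

$$e=E_\mu[y_i\,|\,y_{-i}]-\tanh(\phi+\hat\lambda_i),\qquad\phi=\partial_if_r(y).$$

The sign of $e$ is a deterministic function of $(i,y_{-i},\mathcal D)$, which we set to zero at arguments of probability zero. Its average over the noise is an $r$-test $\bar g$, and

$$\mathbb E|e|=\mathbb E\,E_\rho\big[\bar g\,\{x_j-\tanh(\phi+\hat\lambda_i)\}\big].\tag{4.7}$$

We show that $\bar g$ is insensitive. For a site $u$, let $1+\omega_u$ be the likelihood ratio of the noisy views of $(x^1)^{(u)}$ to those of $x^1$. Different sites involve disjoint noise variables. The $\omega_u$ are therefore independent and centered, with a variance $K_\delta$ that does not depend on $n$. Bessel's inequality gives, for each fixed position $i$,

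$$\sum_u\big(E_{\rm noise}[\omega_u\operatorname{sgn}e]\big)^2\le K_\delta.$$

Thus the summand with $u=j$ is $o_P(1)$ if the position is taken to be $\pi_r(k)$. The $r$-switch changes this position to $\pi_r(j)$ and preserves the views and $\omega_j$. Lemma 2b and c now give $\bar g((x^1)^{(j)})-\bar g(x^1)=o_P(1)$. Since $\bar g$ is bounded, it is insensitive.

*Step 3: the conditional distributions agree.* Apply equation 4.4 to the insensitive $r$-test

$$g=\bar g\,e^{-|\hat\lambda_i|}\frac{\cosh\phi}{\cosh(\phi+\hat\lambda_i)},$$

which is bounded by one. We have $s-\tanh z=se^{-sz}/\cosh z$, and $\hat\lambda_i$ is bounded in probability. Therefore

$$E_\rho\big[\bar g\,\{x_j-\tanh(\phi+\hat\lambda_i)\}\,\exp\{x_j(\hat\lambda_i-\lambda_{r,j})\}\big]=o_P(1).$$

Since $\min\{2,2(\exp z-1)\}\le4z$ for $z\ge0$, equations 4.6 and 4.7 imply

$$\mathbb E|e|\le4\,\mathbb E|\hat\lambda_i-\lambda_{r,j}|+o(1)\le\epsilon_m.$$

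The limiting bound does not depend on $\delta$.

Let $S(z)$ be the entropy of a sign with mean $z$. It satisfies $|S(z)-S(z')|\le|z-z'|^{1/2}$. The divergence from a sign with mean $\tanh a+e$ to one with mean $\tanh a$ is

$$S(\tanh a)-S(\tanh a+e)-ae\le(1+2|a|)\,|e|^{1/2}.$$

Here $a=\phi+\hat\lambda_i$ is bounded in $L^2$. By (A3) and the Cauchy–Schwarz inequality,

$$\mathbb E\,D[\mu;P_r^{\hat\lambda}]\le\epsilon_mn.\tag{4.8}$$

*Step 4: means and entropy.* We have $\mathbb E[y|V^-]=\mathbb E[\pi_rE_\rho[x]\,|\,V^-]$. Comparison with the sample average shows that this vector is within mean square distance $n/(m-1)$ of $\pi_rE_\rho[x]$. By equations 2.4 and 4.8 and Jensen's inequality, it is within mean square distance $\epsilon_mn$ of the mean of $P_r^{\hat\lambda}$. By equations 2.4 and 4.6, the latter is similarly close to $\pi_rE_{p_r}[x]$. Letting $m\to\infty$ proves the first assertion.

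Next, the same three equations give

$$H(y|\mathcal D)=-\mathbb E\ln P_r^{\hat\lambda}(y)-\mathbb E\,D[\mu;P_r^{\hat\lambda}]\ge-\mathbb E\ln p_r(x^1)-\epsilon_mn.$$

Revealing the noise lowers this entropy by at most $Ln\sqrt{2\delta}$. Since $\delta$ is arbitrary, the same lower bound holds for the entropy of $y$ given all the other views in $V$. By the chain rule, $H(V)$ is at least the sum of these conditional entropies over its $m(L+1)$ views. The samples are exchangeable, so equation 4.5 follows. □

This proves part 3 of Theorem 1.

## 5 Free Energy Function

We prove $\mathbb E\Delta^+=o(n)$ and $\mathbb E\Delta\ge-o(n)$, where $\Delta$ is defined in equation 2.2. Together these give part 4.

### 5.1 Counting the Columns

Let $T$ be the number of distinct arrays obtained by rearranging the $n$ columns of $X$.

**Lemma 4.** $\ \mathbb E\,\big|\ln T+\sum_\ell\ln p_0(x^\ell)\big|\le\epsilon_m\,mn.$

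*Proof.* Condition on $\pi$, the pins, and $C$. The probability that sites $j$ and $k$ both have a specified column differs from the product of the two probabilities by at most

$$m\,|\mathrm{Cov}_\rho(x_j,x_k)|=o_P(1).\tag{5.1}$$

The column frequencies therefore differ from their conditional means by $o_P(1)$.

Put $\eta=E_\rho[x]$ and $\bar S=n^{-1}\sum_iS(\eta_i)$. The mean frequencies form a mixture of distributions of $m$ independent identically distributed signs. Its entropy lies between $m\bar S$ and $m\bar S+\ln(m+1)$, because the number of plus signs is sufficient for the mixing index. Stirling's formula gives

$$\mathbb E|\ln T-mn\bar S|\le n\ln(m+1)+o(n).$$

On the other hand, with $\bar x=m^{-1}\sum_\ell x^\ell$,

$$-\frac1m\sum_\ell\ln p_0(x^\ell)=\sum_iS\big(\eta_0(\theta)_i\big)+(h+\theta)\cdot(\eta_0(\theta)-\bar x).$$

We have $\mathbb E\|\bar x-\eta\|^2\le n/m$ and $\|h+\theta\|^2\le K_1n$. By part 2 of Theorem 1, the right side is within $\epsilon_mn$ of $n\bar S$ in $L^1$. □

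Both bounds below use the grid $\Gamma=\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$, where $0<\gamma<1$. Rounding a number $z$ to $\Gamma$ makes an error of at most $\gamma(1+z^2)$. For each of the vectors $\xi_r$ and $\lambda_r$, the total rounding error is thus at most $K_1\gamma n$.

### 5.2 Upper Bound

Let $Q_r$ be the uniform mixture of $(P_r^\lambda)^{\otimes m}$ over $\lambda\in\Gamma^n$. By equation 2.4,

$$\ln Q_r(\pi_rX)\ge\sum_\ell\ln p_r(x^\ell)-K_1\gamma mn-n\ln|\Gamma|.\tag{5.2}$$

Each feasible value of $V$ arises from exactly $T(n!/T)^{L+1}$ pairs $(\pi,X)$. Therefore

$$\mathbb M(\pi,X)=\frac{T^L}{(n!)^{L+1}}\prod_rQ_r(\pi_rX)$$

has total mass at most one. With $\mathbb P$ as in equation 3.1, it follows that $\mathbb E\ln^+(\mathbb M/\mathbb P)\le\mathbb E[\mathbb M/\mathbb P]\le1$. Equation 2.2 gives

$$\ln\frac{\mathbb M}{\mathbb P}=m\Delta+(m-1)\ln q(C)+\sum_r\ln\frac{Q_r(\pi_rX)}{\prod_\ell p_r(x^\ell)}+L\Big[\ln T+\sum_\ell\ln p_0(x^\ell)\Big].$$

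Here $-\mathbb E\ln q(C)\le(L+2)\tau_n\ln2=o(n)$. Equation 5.2 and Lemma 4 now yield $\mathbb E\Delta^+\le(K_1\gamma+\epsilon_m)n$. Since $\Delta$ does not depend on $m$ or $\gamma$, we conclude that $\mathbb E\Delta^+=o(n)$.

### 5.3 Information about the Interleavers

The samples and their views reveal that each interleaver matches equal columns. For the lower bound we must show that they reveal little else. We begin with a version of the entropy inequality for transpositions.

**Lemma 5.** *Let $\nu$ be a distribution of $\pi=(\pi_0,\dots,\pi_L)$. Let the sites be partitioned, in any manner depending on $\pi$, into classes $a$ of sizes $n_a$. Write $\pi^{r,jk}$ for $\pi$ with $\pi_r$ replaced by $\pi_r\circ(j\,k)$. Then*

$$D[\nu;\mathrm{uniform}]\le\sum_rE_\nu\bigg[\ln\frac{n!}{\prod_an_a!}+\sum_a\frac1{n_a}\sum_{j,k\in a}\ln^+\frac{\nu(\pi)}{\nu(\pi^{r,jk})}\bigg].$$

*Proof.* Order the sites, and apply the chain rule, revealing the values of $\pi_0$, then those of $\pi_1$, and so on. Let $O_j$ consist of $j$ and the later sites. Under

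$$\bar\nu(\pi)=\frac1{|O_j|}\sum_{k\in O_j}\nu(\pi^{r,jk}),$$

the values revealed before $\pi_r(j)$ have the same distribution as under $\nu$. Given these values, $\pi_r(j)$ is uniform among the unused ones. By data processing, the corresponding term of the chain rule is at most $D[\nu;\bar\nu]$.

Keep in $\bar\nu$ only the set $O_j^*$ of those $k\in O_j$ in the class of $j$. Jensen's inequality gives

$$D[\nu;\bar\nu]\le E_\nu\bigg[\ln\frac{|O_j|}{|O_j^*|}+\frac1{|O_j^*|}\sum_{k\in O_j^*}\ln^+\frac{\nu(\pi)}{\nu(\pi^{r,jk})}\bigg].$$

The first terms sum over $j$ to $\ln(n!/\prod_an_a!)$. Now average over all orders of the sites. The ordered pairs of distinct sites in class $a$ receive equal weights, whose total is at most $n_a-1$. Each weight is therefore at most $1/n_a$. □

**Proposition 3.** *The mutual information satisfies*

$$I(\pi;X,V)\le(L+1)\,\mathbb E\ln T+\epsilon_m\,mn.$$

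*Proof.* Label each site by its messages rounded to $\Gamma$. There are $N_\gamma=|\Gamma|^{L+1}$ labels. Group the unpinned sites by label and column, and make each pinned site a class by itself. Then

$$\ln\frac{n!}{\prod_an_a!}\le\ln T+n\ln N_\gamma+\tau_n\ln n.$$

For the unpinned classes, put

$$w_a=n_a/n,\qquad d=\sum_a1\{j,k\in a\}/w_a.$$

The weight $d$ vanishes outside $\mathcal A$. Its average over either site is at most one, and $\mathbb Ed^2\le2^mN_\gamma$.

Apply Lemma 5 to the conditional distribution of $\pi$ given $X$, $V$, and the pins. By equation 3.2,

$$\begin{aligned}I(\pi;X,V)\le{}&(L+1)\big(\mathbb E\ln T+n\ln N_\gamma\big)+o(n)\\&+mn\sum_r\mathbb E\Big[d\ln^+\frac{\rho(A)}{\rho'(A)}\Big]+n\sum_r\mathbb E\Big[d\ln\frac1{q'(A)}\Big].\end{aligned}\tag{5.3}$$

We bound the last two expectations for a fixed $r$.

*The first expectation.* Put $u_i=\sum_{r'}\xi_{r',i}$. Lemma 1 and equation 4.3 give

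$$\ln\rho(A)=\ln\frac{\cosh(u_j+u_k)}{2\cosh u_j\cosh u_k}+o_P(1).$$

Lemma 1 also shows that the messages at $j$ and $k$ change by $o_P(1)$ if, in equation 4.2, we condition on $x_j=x_k=s$ instead of on one variable. By Lemma 2b, both statements hold after the switch as well.

The doubly conditioned messages depend only on $\rho(\cdot\,|A)$ and the local fields. The switch exchanges the two that belong to constituent $r$ and preserves the others. Consequently, on $\mathcal A$,

$$u_j'=u_j+z+o_P(1),\qquad u_k'=u_k-z+o_P(1),\qquad z=\xi_{r,k}-\xi_{r,j}.$$

Since $\ln\cosh$ is 1-Lipschitz,

$$1_{\mathcal A}\Big(\ln\frac{\rho(A)}{\rho'(A)}-2|z|\Big)^+=o_P(1).$$

This variable is bounded in $L^3$ by Lemma 2a, so it tends to zero in $L^2$. Its product with $d$ therefore has mean $o(1)$. When $d\ne0$, $|z|$ is at most the sum of the rounding errors at $j$ and $k$. The first expectation is thus at most $K_1\gamma+o(1)$.

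*The second expectation.* Put $Y=-\ln q'(A)$, and condition on $\pi$, the pins, and $C$. This fixes the labels and makes $Y$ a function of $(j,k)$. Let $\chi_i(a)$ be the conditional probability that site $i$ belongs to the unpinned class $a$, and put $\bar w_a=n^{-1}\sum_i\chi_i(a)$.

Hölder's inequality over $(j,k)$ bounds the average of $Y1\{j,k\in a\}$ by $w_a^{4/3}$ times the conditional $L^3$ norm of $Y$. By Lemma 2a, replacing $1/w_a$ by $1/(w_a+\delta)$ changes $\mathbb E[dY]$ by at most $K_12^mN_\gamma\delta^{1/3}$. After this replacement, equation 5.1 allows us to substitute $\bar w_a$ for $w_a$, and then $\chi_j(a)\chi_k(a)$ for the indicator, with error $o(1)$. Since $\delta$ is arbitrary,

$$\mathbb E[dY]\le\mathbb E[\bar d_{jk}Y]+o(1),\qquad\bar d_{jk}=\sum_{a:\,\bar w_a>0}\frac{\chi_j(a)\chi_k(a)}{\bar w_a}.$$

The matrix $\bar d/n$ is symmetric and nonnegative, with row sums at most one, so its eigenvalues lie in $[-1,1]$. Its rank is at most $N_\gamma(m+1)$, because the vector $(\chi_i(a))_i$ depends on the column of $a$ only through its number of plus signs. Hence $\mathbb E\bar d_{jk}^{\,2}\le N_\gamma(m+1)$. The second expectation is therefore at most $K_1\sqrt{N_\gamma(m+1)}+o(1)$.

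Substitute both bounds in equation 5.3 and divide by $mn$. Letting $n\to\infty$, then $m\to\infty$, and finally $\gamma\to0$ proves the proposition. □

### 5.4 Lower Bound

The joint distribution is invariant under relabeling the sites, an operation which preserves $V$. Given $V$, the array $X$ is therefore uniform over its $T$ rearrangements. Also, given $\pi$, each sample has marginal distribution $q$, and $V$ is a function of $X$. Hence

$$-m\,\mathbb E\ln q(x^1)\ge H(X|\pi)=H(V)+\mathbb E\ln T-I(\pi;X,V).$$

Equation 4.5, Proposition 3, and Lemma 4 give

$$-\mathbb E\ln q(x^1)\ge-\sum_r\mathbb E\ln p_r(x^1)+L\,\mathbb E\ln p_0(x^1)-\epsilon_mn.$$

By equation 2.2, this says $\mathbb E\Delta\ge-\epsilon_mn$. Letting $m\to\infty$ and using subsection 5.2, we obtain

$$\mathbb E|\Delta|=2\,\mathbb E\Delta^+-\mathbb E\Delta=o(n).$$

The proof of Theorem 1 is complete. □

## 6 Exactness of the Algorithms

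### 6.1 True Marginals

Let $\varphi_r(\eta)=\sup_\zeta[\zeta\cdot\eta-\psi_r(\zeta)]$ for $\eta\in[-1,1]^n$. In the expectation parameter, the *m*–constraint Bethe free energy of Ikeda et al. (2004) is

$$\mathcal F_{\beta m}(\eta)=\sum_{r=1}^L\varphi_r(\eta)-(L-1)\varphi_0(\eta).$$

It is the function which the concave-convex procedure (CCCP) decreases (Yuille (2002)).

**Lemma 6.** *Under (A1), $|\varphi_r(\eta)-\varphi_r(\eta')|\le K_1\sqrt{n\|\eta-\eta'\|_1}$. For the messages of Theorem 1,*

$$\mathbb E\,\big|\mathcal F_{\beta m}(\eta_0(\theta))-\mathcal F(\theta,\{\zeta_r\})\big|=o(n).\tag{6.1}$$

*Proof.* By duality, $-\varphi_r(\eta)$ is the maximum of $H(\mu)+E_\mu[h\cdot x+c_r]$ over distributions with mean $\eta$, where $c_r$ is omitted for $r=0$. Random sign reversals change the mean from $\eta$ to $\eta'$ with an expected number $\|\eta-\eta'\|_1/2$ of reversals. The entropy changes by at most the entropy of the reversed set, which is at most $\sqrt{n\|\eta-\eta'\|_1}$.

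Among any $l$ coordinates, (A1) supplies one with $|\partial_if_r|\le K\sqrt{n/l}$. Reversing $l$ coordinates in a suitable order therefore changes $f_r$ by at most $4K\sqrt{nl}$, and the same holds for $h\cdot x$. Jensen's inequality proves the first assertion.

For the second, combine this bound and part 3 of Theorem 1 with the *e*–condition and the identity $\varphi_r(\eta_r(\zeta_r))=\zeta_r\cdot\eta_r(\zeta_r)-\psi_r(\zeta_r)$. □

**Theorem 2.** *Assume (A1)–(A3), and suppose that the largest eigenvalue of $\mathrm{Cov}_q(x)$ is $o(n)$ in probability. Then there are messages for which parts 2–4 of Theorem 1 hold with $q$ in place of $\rho$. Moreover,*

$$\mathbb E\,\big|\psi_q+\mathcal F_{\beta m}(E_q[x])\big|=o(n).$$

*Proof.* Call the eigenvalue $\Lambda$. Since $\Lambda\le n$, we may choose $N_n\to\infty$ with $N_n\mathbb E\Lambda=o(n)$. The covariance matrix of the cell means has rank at most $N_n$ and is dominated by $\mathrm{Cov}_q(x)$. Hence $\mathbb E\|E_\rho[x]-E_q[x]\|^2\le N_n\mathbb E\Lambda=o(n)$. Apply Theorem 1 and Lemma 6. □

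The hypothesis concerns only the given model, and is not needed along a path from high temperature. For example, let $h=0$ and let every constituent be even. Then $E_q[x]=0$, and

$$-\mathcal F_{\beta m}(0)=\sum_{r=1}^L\psi_r(0)-(L-1)n\ln2.\tag{6.2}$$

Long-range correlation must be present at every parameter value where $\mathbb E\psi_q$ differs from this number by order $n$.

### 6.2 Convex Bethe Free Energy

**Theorem 3.** *Assume (A1)–(A3), and suppose that $\mathcal F_{\beta m}$ is convex for every choice of interleavers. Then*

$$\mathbb E\,\big|\psi_q+\min_\eta\mathcal F_{\beta m}(\eta)\big|=o(n).$$

*If it is $\kappa$-strongly convex for a fixed $\kappa>0$, then BP has a unique equilibrium $\theta^*$, and $\mathbb E\|E_q[x]-\eta_0(\theta^*)\|^2=o(n)$.*

*Proof.* Take the messages of Theorem 1. Put $\eta=\eta_0(\theta)$, let $\eta^*$ be a minimizer, and put $\eta_t=\eta+t(\eta^*-\eta)$ for $0<t<1$. Since $\varphi_r(\eta_t)\ge\zeta_r\cdot\eta_t-\psi_r(\zeta_r)$, the *e*–condition gives

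$$\mathcal F_{\beta m}(\eta_t)\ge\mathcal F(\theta,\{\zeta_r\})-(L-1)D_t,$$

where $D_t$ is the divergence from the independent distribution with mean $\eta_t$ to that with mean $\eta$.

A coordinate with field $a=h_i+\theta_i$ contributes at most $4t^2\cosh^2a$ to $D_t$, by the chi-square bound. It also contributes at most $t(\ln2+2|a|)$, by convexity. Separating the coordinates at $|a|=b\ge1$, we get $D_t\le n(4t^2\cosh^2b+K_1t/b)$. Convexity of $\mathcal F_{\beta m}$ and equation 6.1 imply

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\big[\mathcal F_{\beta m}(\eta)-\mathcal F_{\beta m}(\eta^*)\big]\le K_1\big(t\cosh^2b+1/b\big).$$

Let $t\to0$ and then $b\to\infty$. Together with equation 6.1 and part 4 of Theorem 1, this proves the first assertion.

Strong convexity now gives $\mathbb E\|\eta-\eta^*\|^2=o(n)$. Using part 2 and averaging over the cells, we obtain $\mathbb E\|E_q[x]-\eta^*\|^2=o(n)$.

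Finally, the BP update is continuous, and its $(r,i)$ component is bounded by $\max_x|\partial_ic_r(x)|$. An equilibrium exists by Brouwer's theorem. It is a critical point of $\mathcal F_{\beta m}$, and therefore has mean $\eta^*$. □

In the strongly convex case, BP, CCCP, and the *e*– and *m*–constraint algorithms of Ikeda et al. (2004) thus return asymptotically exact marginals whenever they reach an equilibrium.

The Hessian of $\mathcal F_{\beta m}$ is $\sum_{r=1}^LI_r^{-1}-(L-1)I_0^{-1}$. For Boltzmann machines, equation 2.3 gives $I_r^{-1}\succeq(1-w_r)I_0^{-1}$. Strong convexity therefore holds when $\sum_rw_r<1$, whatever the graphs of the constituents are.

### 6.3 Role of the Assumptions

Take $L=2$, $h=0$, and $f_2=-f_1$. In both examples below $q$ is uniform, so $\psi_q=n\ln2$.

First, let $f_1(y)=\beta\sum_{i\le n/2}y_{2i-1}y_{2i}$ with $\beta\ne0$ and $n$ even, and use the same interleaver for both constituents. Conditions (A1)–(A3) hold, but equation 6.2 gives $n\ln2+n\ln\cosh\beta$.

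Second, let $f_1(y)=\frac\beta{2n}(\sum_iy_i)^2$ with $\beta>1$, and use independent interleavers. Conditions (A1) and (A2) hold. Jensen's inequality gives $\psi_2(0)\ge n\ln2-\beta/2$, while the Curie–Weiss transition makes $\psi_1(0)-n\ln2$ positive of order $n$. Equation 6.2 again exceeds $\psi_q$ by order $n$.

Theorem 2 was deduced from the conclusions of Theorem 1 using only (A1). Hence neither the independence of the interleavers nor (A3) can simply be omitted from Theorem 1.

## 7 Conclusion

The *e*– and *m*–conditions are stated without a graph, and we have shown that they can be justified without one. Random interleaving makes the constituents conditionally independent at a typical site. This yields the marginals of the pure states and, through an entropy calculation, the true free energy. The same argument applies to sparse, dense, and lattice constituents, including the glassy phases of their sum.

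The theorem has limits. It gives an approximate *m*–condition and no rate of convergence. Outside the convex case, it neither selects the relevant equilibria nor says that an algorithm finds them. Its assumptions also exclude hard parity checks, so decoding with arbitrary dense codes is not covered. Removing this last restriction would require a replacement for the single-site reversal in equation 4.1.

## Appendix: Verification of the Examples

We use the tensorization of entropy. For a product distribution, the inequality in (A3) holds with constant one, and the same is true with independent blocks in place of coordinates.

**Blocks.** Suppose that each block function is bounded by $b$. Then $|\partial_if_r|\le b$, and $\partial_i\partial_jf_r=0$ unless $i$ and $j$ share a block. This gives (A2) and the bound on $f_r$ in (A1).

Within a block, $P_r^\lambda$ has a density with respect to a product distribution whose maximum and minimum have ratio at most $e^{2b}$. The entropy functional of $F\ge0$ is

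$$\inf_{c>0}E[F\ln(F/c)-F+c],$$

and its mean conditional version is the same infimum over functions $c(y_{-i})$. The integrand is nonnegative, so the change of measure costs at most a factor $e^{2b}$ (Holley & Stroock (1987)). Tensorizing over the blocks gives (A3).

**Boltzmann machines.** Adding a multiple of the identity, we may assume that the spectrum of $J=J_r$ lies in $[0,w]$. The off-diagonal part of $J$ then has operator norm at most $w$. This gives the bound on $f_r$ in (A1), and (A2) with $\alpha_n=n^{-1/2}$.

Entropy inequalities in this regime are due to Bauerschmidt & Bodineau (2019) and Anari et al. (2022). We derive the form needed here by the method of the former.

Put $p=P_r^\lambda$, and observe $z=J^{1/2}y+g$ with $g$ standard Gaussian, under both $\mu$ and $p$. The conditional distribution $p(\cdot\,|z)$ is a product. The negative log-density of $z$ under $p$ has Hessian at least $1-w$, so it satisfies the logarithmic Sobolev inequality (Bakry & Émery (1985))

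$$D[\mu_z;p_z]\le\frac{E_\mu\|\nabla\ln(\mu_z/p_z)\|^2}{2(1-w)}.$$

The gradient is $J^{1/2}(E_\mu[y|z]-E_p[y|z])$. Put $D'=E_\mu D[\mu(\cdot\,|z);p(\cdot\,|z)]$. Equation 2.4 for product distributions bounds the mean square of the gradient by $2wD'$. Therefore

$$D[\mu;p]=D[\mu_z;p_z]+D'\le\frac{D'}{1-w}.$$

Tensorization bounds $D'$ by the sum over $i$ of the mean divergences of $y_i$ given $(y_{-i},z)$. Since $z$ is produced by the same channel under both distributions, the chain rule bounds each term by the mean divergence given $y_{-i}$ alone. This proves (A3).
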